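# The bias–variance trade-off of the quadratic dependence measure

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We estimate the quadratic dependence of $K$ variables (dHSIC) from $N\le 2K$ observations, in the worst case over all laws. The kernel $\kappa$ is fixed, with $\kappa(0)=1$, and $\omega=1-\inf\kappa$. If $K\to\infty$ and $N/K\to\tau>0$, a bias $\beta$ that vanishes subexponentially in $K$ costs a least variance $V$ with $1+V=\beta^{-2(\omega/\tau-1)_++o(1)}$. If $\sqrt K\ll N\ll K$, the least possible bias is $\exp\{-(1+o(1))N^2/(2\omega K)\}$. Both results follow from one formula, which is attained at a computational cost of order $KN^2$.

**Keywords:**

dependence measure, dHSIC, bias–variance trade-off, lower bounds, Chebyshev polynomials.

## 1 Introduction

Mutual dependence has long been measured by a weighted distance between the joint characteristic function and the product of the marginal ones, as in Kankainen [9]. Achard [1] studied a kernel form of this distance, the quadratic dependence $Q$, with independent component analysis in view. Up to normalisation, it is the criterion HSIC of Gretton et al. [5] for two variables, and the dHSIC of Pfister et al. [14] for $K$ variables.

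In [1], an estimator of cost $KN^2$ is described as unbiased and free from the curse of dimension, so that no compromise between bias and variance is needed. That estimator is in fact biased, but its bias vanishes as $N\to\infty$ with $K$ fixed. For fixed $K$, Kalinke and Szabó [8] and Cribeiro-Ramallo et al. [2] have shown that the usual rate $N^{-1/2}$ for estimating $\sqrt Q$ is optimal. For products of many expectations, Lee et al. [10] give unbiased estimators that use at least as many observations as factors. These results do not say how far the bias can be reduced when $K$ is comparable to $N$, or larger. The question matters when estimates from small batches are averaged, because averaging leaves the bias unchanged.

Here we prove a lower bound for all estimators and construct an estimator that meets it, including the constant in the exponent. Only the infimum of the kernel enters the answer.

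Several ideas are borrowed. The lower bound leads to an extrapolation problem of the type of Good and Toulmin [4]; Polyanskiy and Wu [15] study similar changes of rate, for linear and separable functionals, by complex analysis. The truncation of Chebyshev series follows Newman and Rivlin [12], in the random walk form of Sachdeva and Vishnoi [16]. The scale $\sqrt K$ is familiar from the approximate degree of the AND function [13]. Pilot samples are combined with polynomial approximation in entropy estimation [18].

The main new step is the upper bound. Although $Q$ is a nonlinear function of $K$ unknown marginals with an arbitrary coupling, $o(N)$ observations suffice to reduce its estimation to scalar extrapolation, with no loss in the exponent.

Section 2 defines the problem and Section 3 states the results. The proofs are in the appendices.

## 2 Definitions and estimation problem

### 2.1 The measure

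Let $\kappa$ be the characteristic function of an even probability density on $\mathbb R$. Every kernel $\mathcal K_2$ allowed in [1] has this form after division by $\mathcal K_2(0)$. The function $\kappa$ is continuous, vanishes at infinity, and satisfies $|\kappa(x)|<1$ for $x\ne0$. Hence
$$\omega=1-\inf_x\kappa(x)\in[1,2).$$
For the Gaussian and square Cauchy kernels, $\omega=1$. The third kernel of [1] is $\kappa(x)=(1-5x^2)/(1+x^2)^4$. Its minimum is at $x^2=3/5$, and $\omega=2673/2048\approx1.305$.

The bandwidth $h$ and the scale factors $\sigma_k$ are given numbers. We write $Y_k$ for the $k$th variable divided by $h\sigma_k$, and $P$ for the law of $\mathbf Y=(Y_1,\dots,Y_K)$.

**Definition 2.1 (Quadratic dependence).** Let $\mathbf Y'$ be an independent copy of $\mathbf Y$, and let $\pi_k(y)=E\kappa(y-Y_k)$. Then $Q(P)=\frac12(\theta_1+\theta_2-2\theta_3)$, where
$$\theta_1=E\prod_{k=1}^K\kappa(Y_k-Y_k'),\qquad \theta_2=\prod_{k=1}^KE\pi_k(Y_k),\qquad \theta_3=E\prod_{k=1}^K\pi_k(Y_k).$$

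This is the measure of [1] divided by $\mathcal K_{2,h}(0)^K$, so that $0\le Q\le2$ in every dimension.

### 2.2 Estimation

An estimator $T$ is an integrable, possibly randomised, function of $N$ independent observations $\mathbf Y(1),\dots,\mathbf Y(N)$. The term $\theta_1$ is easy, since it is the mean of the bounded statistic
$$T_1=\prod_k\kappa\big(Y_k(1)-Y_k(2)\big).$$

**Definition 2.2.** With suprema over all laws on $\mathbb R^K$, put
$$\operatorname{bias}(T)=\sup_P|E_PT-Q(P)|,\qquad \beta_*=\inf_T\operatorname{bias}(T),$$
$$V(\beta)=\inf\Big\{\sup_P\operatorname{var}_P(T):\ \operatorname{bias}(T)\le\beta\Big\}.$$

These quantities do not depend on $h$. Section 3.3 treats the smaller model in which $\sigma_k$ is the true standard deviation.

The results involve $I(s)=\sup_{y\ge0}(sy-\log\cosh y)$. This function is infinite for $s>1$. For $0\le s\le1$,
$$I(s)=\frac{(1+s)\log(1+s)+(1-s)\log(1-s)}2=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}.$$
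In particular, $I(s)/s^2$ increases from $1/2$ to $\log2$.

## 3 Asymptotic properties

In Sections 3.1 to 3.3, the kernel is fixed, $K\to\infty$, and
$$N\le2K,\qquad \beta=e^{-L},\qquad L\to\infty,\qquad L=o(K),\qquad s=\frac{\sqrt{2\omega KL}}N.\tag{1}$$
Note that $Ns^2=2\omega KL/N\ge L$.

### 3.1 Bias and variance

**Theorem 3.1.** *Assume (1).*

*(a) If $\liminf s>1$, then for large $K$ no estimator has bias at most $\beta$.*

*(b) If $\limsup s<1$, then*
$$\log\big(1+V(\beta)\big)=2\big[NI(s)-L\big]_++o(KL/N).\tag{2}$$
*This value is attained by a non-randomised estimator. Given a table of at most $N+1$ constants that do not depend on the data, it uses $O(KN^2)$ kernel evaluations and arithmetic operations.*

The theorem rests on two lemmas. For the first, fix $x_0\ne0$. Let $P_u$ be the law under which all coordinates equal $x_0$ with probability $u$, and all equal $0$ otherwise. Write $E_u$ for the corresponding expectation.

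**Lemma 3.2 (Lower bound).** *Let $L\to\infty$ with $L=o(K)$, and fix $0<\delta\le1/4$ and $C\ge1$. There is an $x_0$, depending only on $\kappa$ and $\delta$, such that the following holds for large $K$ and every $N\ge1$. If $|E_uT-Q(P_u)|\le C\beta$ for all $u\in[0,1]$, then*
$$\sup_uE_u|T|\ge\beta\exp\{NI((1-\delta)s)\}.$$

The proof is given in Appendix A.

**Lemma 3.3 (Upper bound).** *Assume (1) and $\limsup s<1$. There is a non-randomised estimator, with the cost stated in Theorem 3.1, such that*
$$\operatorname{bias}(T)\le e^{-L+o(L)},\qquad \log\sup_PE_PT^2\le2[NI(s)-L]_++o(KL/N).$$

The proof is given in Appendices B and C. A pilot sample sets aside the few factors of $\theta_2$ that are far from $1$. The product of the others is written as $e^{-A}$ times a correction, where $A$ is the mean of a known function of one observation. The correction has a short Taylor expansion, so almost all the observations are left for estimating $e^{-A}$.

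Theorem 3.1 and the three corollaries below are deduced in Appendix D.

### 3.2 Thresholds for the sample size

**Corollary 3.4.** *Under (1), if $N/K\to\tau\in(0,2]$, then*
$$1+V(\beta)=\beta^{-2(\omega/\tau-1)_++o(1)}.$$

The critical sample size is therefore $\omega K$. When $\tau\ge\omega$, a bias $K^{-a}$ can be reached for any fixed $a>0$ with variance at most $K^{o(1)}$. When $\tau<\omega$, every estimator whose bias vanishes has a worst-case variance tending to infinity. For example, with the Gaussian kernel and $N\sim K/2$, a bias $1/N$ costs a variance $N^{2+o(1)}$. The negative values of the third kernel of [1] raise the critical size by about 30%.

**Corollary 3.5.** *If $N=O(\sqrt K)$, then $\liminf\beta_*>0$. If $N/\sqrt K\to\infty$ and $N=o(K)$, then*
$$\beta_*=\exp\Big\{-(1+o(1))\frac{N^2}{2\omega K}\Big\}.$$

**Corollary 3.6.** *Let $\overline T$ be the average of an estimator $T$ over $R$ independent batches of size $N\le2K$. Suppose that $N/K\to\tau>0$, $R\to\infty$ and $\log R=o(K)$. If $\tau<\omega$, then*
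$$\inf_T\sup_PE_P(\overline T-Q)^2=R^{-\tau/\omega+o(1)}.$$
*If $\tau\ge\omega$, the left side is at most $R^{-1+o(1)}$.*

### 3.3 Choice of the bandwidth

The laws $P_u$ are discrete, and their standard deviations are unrelated to the scale factors. One might hope to escape the trade-off by standardising continuous data and then adjusting the bandwidth. Let $\mathcal P_h$ be the set of laws that have a density and satisfy $\operatorname{var}(Y_k)=h^{-2}$ for all $k$. The last condition says that $\sigma_k$ is the standard deviation of the original variable.

**Proposition 3.7.** *Assume (1), $s\to0$ and $hs\to0$. Then (2) remains true when the suprema in Definition 2.2 are restricted to $\mathcal P_h$.*

The proof is given in Appendix E. In particular, Corollary 3.4 holds in this model for every bandwidth $h=o(\sqrt{K/L})$.

### 3.4 Exactly unbiased estimators

For $N\ge2K$, let $U$ be the U-statistic of $Q$. It is the only non-randomised estimator that is unbiased for all laws and does not depend on the order of the observations [6]. The following elementary complement adapts the link with permanents noted in [10].

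**Proposition 3.8.** *Let $K\ge2$. An unbiased estimator exists if and only if $N\ge2K$. Suppose also that $\kappa(x)=O(|x|^{-a})$ for some $a>0$. Then, with $K$ part of the input, it is #P-hard to compute $U$ to within $1/(2\,(2K)!)$ from $N=2K$ integer observations.*

The proof is given in Appendix F. The hardness concerns $U$ only: unbiased estimators that use the order of the observations are cheap.

## 4 Conclusion

The absence of a trade-off between bias and variance does not extend to high dimension. In the worst case, three sample sizes govern the estimation of $Q$. The bias can vanish only if $N\gg\sqrt K$. Reducing it has a polynomial price in variance until $N$ reaches $\omega K$. It can be removed entirely from $N=2K$ onwards. Theorem 3.1 leaves open the boundary $s\to1$, and the case of a bias exponentially small in $K$ when $N<2K$.

## Appendix

## A Proof of Lemma 3.2

By continuity, choose $x_0$ such that $w:=1-\kappa(x_0)=(1-\delta/2)\omega$. Under $P_u$, the term $\theta_1$ is a polynomial of degree at most two in $u$, and
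$$\theta_2=\big(1-2wu(1-u)\big)^K,\qquad \theta_3=(1-u)(1-wu)^K+u\big(1-w(1-u)\big)^K.\tag{3}$$

Put $u=\sin^2(t/2)$. Then $\theta_2=(1-\frac w4+\frac w4\cos2t)^K=Ee^{iZt}$. Here $Z$ is a sum of $K$ independent steps, equal to $\pm2$ with probability $w/8$ each and to $0$ otherwise.

Likewise $\theta_3=Ee^{iZ't}+Ee^{iZ'(t+\pi)}$. Here $Z'$ is the sum of $K$ steps equal to $\pm1$ with probability $w/4$ each, and one step equal to $\pm1$ with probability $1/4$ each; these steps are independent and are otherwise $0$.

**A frequency window.** Let $D=\sqrt{2\omega KL}$, $d=\lceil(1-\delta)D\rceil$ and $r=\lceil\delta D/2\rceil$. Define
$$\Psi(t)=\frac{e^{-i(d+1)t}}r\Big(\sum_{l=0}^{r-1}e^{-ilt}\Big)^2=\sum_j\lambda_je^{-ijt},\qquad \Lambda(f)=\frac1{2\pi}\int_0^{2\pi}f(t)\Psi(t)\,dt,$$
so that $\lambda_j=(1-|j-d-r|/r)_+$. By Parseval's formula,
$$\frac1{2\pi}\int_0^{2\pi}|\Psi(t-iy)|\,dt\le e^{-dy}\qquad(y\ge0).\tag{4}$$
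For large $K$ we have $\Lambda(\theta_1)=0$. Also $\Lambda(\theta_2)=E\lambda_Z$ and $|\Lambda(\theta_3)|\le2E\lambda_{Z'}$. Hence
$$\Lambda(Q)\ge\tfrac14\Pr(d+r/2\le Z\le d+3r/2)-2\Pr(Z'>d).$$

We use the moderate deviation principle [3, Theorem 3.7.1]. Let $\Sigma$ be a sum of $K$ independent copies of a fixed bounded centred variable with variance $v>0$, and let $\sqrt K\ll D\ll K$. Then, for $0<a<a'\le\infty$,
$$\log\Pr(aD\le\Sigma\le a'D)\sim-\frac{a^2D^2}{2vK}.$$

For $Z$ we have $v=w$ and $a=1-3\delta/4$, so the first probability is at least $e^{-(1-3\delta/4)L+o(L)}$. For $Z'$ we have $v=w/2$ and $a=1-\delta$, so the second is at most $e^{-9L/8+o(L)}$. Thus $\Lambda(Q)\ge(C+1)\beta$ for large $K$.

**The mean of an estimator.** Let $W=\sup_uE_u|T|$, which is finite. Let $c_x$ be the conditional mean of $T$ given that exactly $x$ observations are nonzero; it does not depend on $u$. Then
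$$g(t):=E_uT=\sum_{x=0}^Nc_x\binom Nxu^x(1-u)^{N-x}$$
is a trigonometric polynomial. For complex arguments,
$$u=\sin^2\frac{t\pm iy}2\quad\Longrightarrow\quad|u|+|1-u|=\cosh y.\tag{5}$$
With $u'=|u|/\cosh y\in[0,1]$, it follows that
$$|g(t-iy)|\le(\cosh y)^NE_{u'}|T|\le W(\cosh y)^N.$$
Shifting the contour in $\Lambda(g)$ and using (4) gives
$$|\Lambda(g)|\le W\inf_{y\ge0}e^{-dy}(\cosh y)^N=We^{-NI(d/N)}.$$
Finally, (4) at $y=0$ gives $|\Lambda(g-Q)|\le C\beta$. So $\beta\le We^{-NI(d/N)}$, and $d/N\ge(1-\delta)s$. ∎

## B A scalar estimator

**Lemma B.1.** *Assume (1) and $\limsup s<1$. Let $B=2\omega K$ and $n\sim N$. There are numbers $c_0,\dots,c_n$ with the following properties. For $X$ binomial $(n,u)$ and $p(u)=Ec_X$, uniformly in $u\in[0,1]$,*
$$|p(u)|\le1,\qquad|p(u)-e^{-Bu}|\le e^{-L+o(L)},\qquad Ec_X^2\le e^2(1+nu)\,C_*^2,$$
*where $\log C_*\le[NI(s)-L]_++o(KL/N)$.*

*Proof.* Let $Z$ now be the difference of two independent Poisson variables of mean $B/4$. For $u=\sin^2(t/2)$ we have $Ee^{iZt}=e^{-Bu}$. Put $d=\lceil\sqrt{BL}\rceil$. Then $d=o(B)$ and $d/n\sim s$, so $d<n$ for large $K$. Define
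$$p(u)=\sum_{|j|\le d}\Pr(Z=j)\cos jt.$$
This is a polynomial of degree at most $d$ in $u$, bounded by $1$ on $[0,1]$. Let $c_x$ be its coefficients in the basis $\binom nxu^x(1-u)^{n-x}$.

We have $Ee^{yZ}=\exp\{\frac B2(\cosh y-1)\}$ and $\cosh y-1\le\frac12y^2\cosh y$. Chernoff's bound with $y=2x/B$ gives
$$\Pr(|Z|\ge x)\le2e^{-\alpha x^2}\quad(0\le x\le d),\qquad\alpha=\frac{2-\cosh(2d/B)}B.$$
Since $\alpha d^2\sim L$, this proves the approximation bound. Integrating the same tail gives $E[e^{\alpha Z^2};|Z|\le d]\le1+2\alpha d^2$.

Set $C_*=E[e^{nI(|Z|/n)};|Z|\le d]$. Because $I(x)/x^2$ increases,
$$C_*\le(1+2\alpha d^2)\exp\big([nI(d/n)-\alpha d^2]_+\big).$$
As $nI(d/n)=NI(s)+o(Ns^2)$, this is the stated bound on $C_*$.

By the definition of $I$, we have $|\cos j(t+iy)|\le e^{|jy|}\le e^{nI(|j|/n)}(\cosh y)^n$. So (5) gives $|p(u)|\le C_*(|u|+|1-u|)^n$ for all complex $u$. By homogeneity and continuity,
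$$\Big|\sum_xc_x\binom nxa^xb^{n-x}\Big|\le C_*(|a|+|b|)^n\qquad(a,b\in\mathbb C).$$
The sequence $\psi(j)=j^je^{-j}/j!$ decreases, so Stirling's bound gives
$$\binom nx\Big(\frac xn\Big)^x\Big(1-\frac xn\Big)^{n-x}=\frac{\psi(x)\psi(n-x)}{\psi(n)}\ge\psi(x)\ge\frac1{e\sqrt{1+x}}.\tag{6}$$
Cauchy's inequality on $|a|=x/n$, with $b=1-x/n$, now yields $|c_x|\le e\sqrt{1+x}\,C_*$. The bound on $Ec_X^2$ follows. ∎

## C Proof of Lemma 3.3

Throughout, $K$ is large and all bounds are uniform in $P$.

### Step 1: parameters

Keep $B=2\omega K$. From (1) and $s<1$ we get $L/N\to0$ and $1\le B/N\le N/L$. Put
$$\ell=\log\frac NL,\quad M=\min(\ell,L),\quad m=\Big\lfloor\frac NM\Big\rfloor,\quad\eta=\frac{M^2L}N,\quad J=\Big\lfloor\frac{3L}\ell\Big\rfloor,\quad\rho=\frac{M^2B}m,$$
and $n=N-7m-1$. Then $M\to\infty$, $m\to\infty$, $n\sim N$ and $J=o(m)$. Moreover,
$$\log(1/\eta)\sim\ell,\quad\eta m\sim ML,\quad\eta B\ge M^2L,\quad\eta^2B\le M^4L,\quad(J+1)\log M=o(L).\tag{7}$$
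Since $J\log\rho=J\log(B/N)+o(L)$ and $\log(B/N)\le\min(\ell,B/N)$, we also have
$$J\log\rho\le3L+o(L),\qquad J\log\rho=o(KL/N).\tag{8}$$

### Step 2: a common form for $\theta_2$ and $\theta_3$

We estimate a product
$$\theta=\prod_k(1-v_k),\qquad v_k=Ef_k(\mathbf Y,\mathbf Y'),\qquad0\le f_k\le\omega,$$
in two cases.

- For $\theta_2$, take $f_k=1-\kappa(Y_k-Y_k')$.
- For $\theta_3$, condition on the first observation $\mathbf y$ and take $f_k=1-\kappa(y_k-Y_k)$. The mean of $\theta$ over $\mathbf y$ is $\theta_3$, and all bounds will be uniform in $\mathbf y$.

If the resulting estimators $T_2$ and $T_3$ satisfy the bounds of the lemma for $\theta_2$ and $\theta_3$, then $(T_1+T_2-2T_3)/2$ satisfies them for $Q$.

Let $S=\sum_kv_k$ and $\nu=1-\omega/2\in(0,1/2]$. We shall use
$$|1-v|\le e^{-\nu v}\qquad(0\le v\le\omega).\tag{9}$$
This is clear for $v\le1$. For $v\ge1$, it follows from $v-1\le e^{v-2}\le e^{-2\nu}$.

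### Step 3: the pilot sample

Let $\phi$ map $\mathbb R$ into a real Hilbert space, with $\langle\phi(x),\phi(x')\rangle=\kappa(x-x')$, and put $\mu_k=E\phi(Y_k)$. Define $\xi=((f_k)_k,(\phi(Y_k))_k)$ in the case of $\theta_2$, and $\xi=(f_k)_k$ in the case of $\theta_3$. In both cases $\operatorname{var}f_k\le2v_k$. In the first, $E\|\phi(Y_k)-\mu_k\|^2=v_k$. So $E\|\xi-E\xi\|^2\le3S$ in the Hilbert direct sum.

We use the median-of-means rule of [11, 7]. From $m$ pairs of observations, form $q\sim ML/108$ disjoint blocks of $\lceil108/\eta\rceil$ pairs. By Markov's inequality, each block mean of $\xi$ lies within $r_0=\sqrt{\eta S}/3$ of $E\xi$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability at most $e^{-q/8}$.

Among balls that are centred at a block mean and contain more than half of the block means, choose the first of least radius. Call its centre $\hat\xi$, with components $\hat v_k$ and, in the first case, $\hat\mu_k$. When the above majority exists, this ball has radius at most $2r_0$ and contains a point within $r_0$ of $E\xi$. Thus the event
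$$\mathcal E=\{\|\hat\xi-E\xi\|^2\le\eta S\}$$
has probability at least $1-e^{-q/8}$. From now on we condition on the pilot sample.

Put $g_k=\|\phi(Y_k)-\hat\mu_k\|^2$ in the case of $\theta_2$, and $g_k=f_k$ in the case of $\theta_3$. Each $g_k$ is a known function of a single observation. Since $\hat\mu_k$ is an average of values of $\phi$, convexity gives $0\le g_k\le2\omega$. The mean $a_k=Eg_k$ equals $v_k+\|\hat\mu_k-\mu_k\|^2$ in the first case and $v_k$ in the second.

Call $k$ *heavy* if $\hat v_k>\eta$, and *light* otherwise. On $\mathcal E$,
$$0\le\sum_k(a_k-v_k)\le\eta S,\qquad\sum_{\rm light}v_k^2\le6\eta S,\qquad\#\{k\text{ heavy}\}\le\frac{6S}\eta.\tag{10}$$
Indeed, a light index satisfies $v_k^2\le2\eta v_k+4(\hat v_k-v_k)^2$, as one sees by separating $v_k\le2\eta$ from $v_k>2\eta$. A heavy index has $v_k\ge\eta/2$ or $|\hat v_k-v_k|\ge\eta/2$.

Define
$$A=\sum_{\rm light}a_k,\qquad\bar A=\sum_{k=1}^Ka_k,\qquad\zeta=\frac{m\bar A}B,\qquad H(z)=e^{zA}\prod_{\rm light}(1-zv_k).$$
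With $\theta_{\rm hv}=\prod_{\rm heavy}(1-v_k)$, we have the exact factorisation
$$\theta=\theta_{\rm hv}\,e^{-A}H(1).\tag{11}$$
Let $H_J$ be the Taylor polynomial of $H$ of order $J$ at $0$, evaluated at $1$.

### Step 4: the estimator

If more than $m$ indices are heavy, put $\hat\theta=0$. Otherwise put $\hat\theta=F_1F_2F_3F_4$. The four factors use disjoint sets of $2m$, $m$, $2m$ and $n$ fresh observations. With the pilot sample and the first observation, the total is $N$.

**The heavy indices.** Let $F_1=\prod_{\rm heavy}(1-f_k)$, using a separate pair for each $k$. Then $|F_1|\le1$ and $EF_1=\theta_{\rm hv}$.

**A cut-off.** Let $F_2$ be the indicator that the average of $\sum_{k=1}^Kg_k$ over $m$ observations is at most $\eta B$. Write $\gamma=EF_2$. Since $0\le\sum_kg_k\le B$, Chernoff's bounds give
$$1-\gamma\le e^{-\eta m/6}\ \text{ if }\bar A\le\eta B/2,\qquad\gamma\le e^{-\zeta/8}\ \text{ if }\bar A\ge2\eta B.\tag{12}$$

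**The correction.** If $J=0$, let $F_3=1$. Otherwise split $m$ pairs into $J$ blocks of $\lfloor m/J\rfloor$ pairs, and write
$$H_J=\sum_{i+j\le J}\frac{(-1)^i}{j!}\sum_{\substack{k_1<\dots<k_i\\ \text{light}}}v_{k_1}\cdots v_{k_i}A^j.$$
Each monomial has $i+j\le J$ factors. Replace its $l$th factor by the average of the corresponding $f_k$, or of $\sum_{\rm light}g_k$, over block $l$. This defines $F_3$, and $EF_3=H_J$.

For a variable with values in $[0,b]$ and mean $a$, a block average has $L^2$ norm at most $a+bJ/m$. So the norms of the averages of the $f_k$ add up to at most $\bar A+BJ/m=B(\zeta+J)/m$. The norm of the estimate of $A$ obeys the same bound. Independence of the blocks and the triangle inequality give
$$\|F_3\|_2\le\sum_{j\le J}\frac{(2B(\zeta+J)/m)^j}{j!}\le\rho^Je^{2(\zeta+J)/M^2}.\tag{13}$$

**The exponential.** For each of the last $n$ observations, consider a Bernoulli variable with parameter $B^{-1}\sum_{\rm light}g_k$, these variables being independent given the data. Their sum $X$ is binomial $(n,A/B)$. Let $F_4$ be the conditional mean of $c_X$ given the data, with $c_x$ from Lemma B.1. No random draw is needed to compute it. Since $nA/B\le2M\zeta$, Jensen's inequality gives
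$$EF_4=p(A/B),\qquad EF_4^2\le e^2(1+2M\zeta)C_*^2.$$

### Step 5: the second moment

Whether or not $\mathcal E$ occurs, (7) and (12) imply
$$\gamma\,(1+2M\zeta)\,e^{4(\zeta+J)/M^2}\le\begin{cases}e^{o(L)}&\text{if }\bar A<2\eta B,\\ e^{-\zeta/10}&\text{if }\bar A\ge2\eta B.\end{cases}\tag{14}$$
In the first case we used $\zeta\le2ML$. In the second we used $\zeta\ge2\eta m\sim2ML$.

Hence $E\hat\theta^2\le\rho^{2J}C_*^2e^{o(L)}$ for every pilot sample. By (8) and Lemma B.1, this is the required bound.

### Step 6: the bias

The conditional mean $\bar\theta$ of $\hat\theta$ is either $0$ or $\theta_{\rm hv}\gamma H_Jp(A/B)$. By (8), (13) and (14),
$$|\bar\theta|\le e^{3L+o(L)}\ \text{ always},\qquad|\bar\theta|\le e^{-L}\ \text{ if }\bar A\ge2\eta B.\tag{15}$$
Since $q/L\to\infty$, the complement of $\mathcal E$ contributes at most $e^{-L}$ to the bias. It remains to prove that $|\bar\theta-\theta|\le e^{-L+o(L)}$ on $\mathcal E$.

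For complex $z$ we have $|(1-z)e^z|^2=(1-2\operatorname{Re}z+|z|^2)e^{2\operatorname{Re}z}\le e^{|z|^2}$. Together with (10), this gives
$$|H(z)|\le\exp\{\eta S(|z|+3|z|^2)\}.\tag{16}$$
If $\bar A<2\eta B$, then $\eta S\le2M^4L$ by (7). Cauchy's inequality on $|z|=M^{-5}$ then yields
$$|H_J|\le(J+1)M^{5J}e^{8L/M}=e^{o(L)}.\tag{17}$$

*Case $S>L/\nu$.* By (9), $|\theta|\le e^{-L}$, and likewise $|\theta_{\rm hv}|e^{-A}\le e^{-\nu S}\le e^{-L}$. If $\bar A\ge2\eta B$, we conclude by (15). Otherwise, (17) and Lemma B.1 give
$$|\bar\theta|\le|\theta_{\rm hv}|\big(e^{-A}+e^{-L+o(L)}\big)e^{o(L)}\le e^{-L+o(L)}.$$

*Case $S\le L/\nu$.* By (10), at most $6N/(\nu M^2)\le m$ indices are heavy. So $\hat\theta$ is the product of the four factors. Also $\bar A\le2L/\nu\le\eta B/2$. Hence (17) applies, and $1-\gamma\le e^{-L}$ by (12). Cauchy's inequality on $|z|=\eta^{-1/3}$, with (16) and $J+1>3L/\ell$, gives
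$$|H(1)-H_J|\le2\eta^{(J+1)/3}\exp(4\eta^{1/3}S)\le e^{-L+o(L)}.$$
By (11),
$$|\bar\theta-\theta|\le(1-\gamma)|H_J|+|p(A/B)-e^{-A}|\,|H_J|+|H_J-H(1)|\le e^{-L+o(L)}.$$

### Step 7: the cost

The squared distances between block means and all the values of $g_k$ are obtained from the $K$ Gram matrices in $O(KN^2)$ operations. The ordered sums in $F_3$ are computed by recursion on $k$ and $i$, in $O(KJ+J^2)$ operations. The conditional law of $X$ is obtained by $n$ convolutions, in $O(n^2)$ operations. ∎

## D Proof of Theorem 3.1 and its corollaries

For (a), choose $\delta$ such that $(1-\delta)s>1$ for large $K$. The lower bound in Lemma 3.2 is then infinite, whereas $\sup_uE_u|T|$ is finite.

For (b), note that $I'(x)=O(x)$ on compact subsets of $[0,1)$. So multiplying $s$ by $1+O(\delta)$ changes $NI(s)$ by $O(\delta KL/N)$. If $\operatorname{bias}(T)\le\beta$, then $E|T|\le\sqrt{\operatorname{var}T}+3$, and Lemma 3.2 gives the lower bound in (2) up to $O(\delta KL/N)$. Lemma 3.3, applied with $(1+\delta)L$ in place of $L$, gives an estimator of bias at most $\beta$ and the upper bound with the same error. Now let $\delta\to0$ slowly enough.

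In Corollary 3.4, $s\to0$, so $NI(s)\sim Ns^2/2\sim\omega L/\tau$.

For the second part of Corollary 3.5, apply the theorem with $L=(1\pm\delta)N^2/(2\omega K)$. For the first part, suppose that $\beta_*\to0$ along a subsequence. Choose $L\to\infty$ with $L=o(K)$ and $e^{-L}>\beta_*$. Then $s\to\infty$, which contradicts (a).

In Corollary 3.6, the risk at $P$ is $(E_PT-Q)^2+\operatorname{var}_P(T)/R$. For any $\beta$, the minimax risk therefore lies between $\min\{\beta^2,V(\beta)/R\}$ and $\beta^2+V(\beta)/R$. Apply Corollary 3.4 with $\beta^2=R^{-\min(\tau/\omega,1)}$. ∎

## E Proof of Proposition 3.7

Only the lower bound needs proof. Let $T$ have bias at most $\beta$ and second moment at most $W^2$ on $\mathcal P_h$, with $W\ge1$. Since $I(s)\le s^2$, we may assume $\log W\le Ns^2$. Fix $\delta$, take $x_0$ from Lemma 3.2, and put $u_0=\min\{1/2,1/(2h^2x_0^2)\}$. The hypotheses give
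$$L+\log W\le2Ns^2=o(u_0N).\tag{18}$$

**Passing to $P_u$ for $u\le u_0$.** The coordinates of $P_u$ have variance at most $1/(2h^2)$. Add independent Gaussian noise, small enough that the variances stay below $h^{-2}$ and that $Q$ changes by at most $\beta$, uniformly in $u$. Call the resulting law $P'$.

For $0<\varepsilon<1$, there is a Gaussian law $G_\varepsilon$ with the same mean as $P'$ such that $P''=(1-\varepsilon)P'+\varepsilon G_\varepsilon$ belongs to $\mathcal P_h$. Then
$$(1-\varepsilon)^NE_{P'}T^2\le W^2,\qquad|E_{P''}T-(1-\varepsilon)^NE_{P'}T|\le W\sqrt{N\varepsilon}.$$
As $\varepsilon\to0$ we have $Q(P'')\to Q(P')$, so both assumed bounds on $T$ hold under $P'$.

We regard the noise as part of the estimator and subtract $T_1/2$. We then condition on the number $X$ of nonzero observations. This gives numbers $c_x$ such that, for $u\le u_0$,
$$|E_uc_X-F(u)|\le2\beta,\qquad E_uc_X^2\le4W^2,\qquad\text{where }F=\theta_2/2-\theta_3.$$
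By (6), $|c_x|\le4W(1+u_0N)^{1/4}$ for $x\le u_0N$.

**Extending to all $u$.** Take $N'=\lceil\delta N\rceil$ further observations, of which $X'$ are nonzero. Put
$$T'=c_X\,\mathbf 1\{X\le u_0N\}\,\mathbf 1\{X'\le u_0N'/4\}.$$
For some $c>0$ depending only on $\kappa$ and $\delta$, each of the following is at most $2e^{-cu_0N}$:

- $\Pr(X>u_0N)$, for $u\le u_0/2$;
- $\Pr(X'>u_0N'/4)$, for $u\le u_0/8$;
- $\Pr(X'\le u_0N'/4)$, for $u\ge u_0/2$;
- $|F(u)|$, for $u_0/8\le u\le1-u_0/8$.

The first three are Chernoff bounds. The last follows from (3), (9) and $N\le2K$.

Use the Cauchy–Schwarz inequality when $u\le u_0/2$, and the bound on $|c_x|$ when $u\ge u_0/2$. With (18), we obtain, uniformly on $[0,1]$,
$$E_uT'=F(u)\mathbf 1\{u\le1/2\}+O(\beta),\qquad E_u|T'|=O(W).$$
Define $T''$ in the same way from $N-X$ and $N'-X'$. Since $F(u)=F(1-u)$, the estimator $T_1/2+T'+T''$ has bias $O(\beta)$ at every $P_u$. Lemma 3.2 with $N+N'$ observations, together with $I(x)\ge x^2/2$, yields
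$$\log W\ge\frac{(1-\delta)^2N^2s^2}{2(N+N')}-L-O(1).$$
As $NI(s)\sim Ns^2/2$ and $\delta$ is arbitrary, (2) follows. ∎

## F Proof of Proposition 3.8

By (3), $Q(P_u)$ has degree exactly $2K$ in $u$, while $E_uT$ has degree at most $N$. So $N\ge2K$ is necessary. It is also sufficient, because $\theta_1$, $\theta_2$ and $\theta_3$ are the means of
$$T_1,\qquad\prod_k\kappa\big(Y_k(2k-1)-Y_k(2k)\big),\qquad\prod_k\kappa\big(Y_k(1)-Y_k(k+1)\big).$$
Averaging these over all orderings gives $U_1,U_2,U_3$, and $U=(U_1+U_2-2U_3)/2$.

Computing the permanent of a $K\times K$ matrix $(a_{kj})$ with entries in $\{0,1\}$ is #P-hard [17]. After appending a diagonal block $(1)$, we may assume that every column contains a zero. For each column $j$, create two observations whose $k$th coordinates are $2j\Delta$ and $(2j+1-a_{kj})\Delta$. Choose the integer $\Delta$, of bit length $O(K\log K)$, such that
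$$\varepsilon:=\sup_{|x|\ge\Delta}|\kappa(x)|<\frac1{4\,(2K)!}.$$

Replacing $\kappa$ by the indicator of $\{0\}$ changes $U$ by at most $2\varepsilon$. Two observations agree in coordinate $k$ exactly when they come from the same column $j$ and $a_{kj}=1$. So, after the replacement, $U_1=U_3=0$ and $U_2=2^K\operatorname{per}(a_{kj})/(2K)!$. An approximation of $U$ with the stated accuracy therefore determines the permanent by rounding. ∎
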